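# Joint Decontamination: Minimax Rates for Dataset Distillation under Unknown Class-Wise Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Decontaminating dataset distillation (DeDD) estimates noise rates one class at a time and matches a synthetic set to the corrected class means. Its $O(1/n)$ guarantee for $n$ noisy examples, however, treats these rates as known. We determine the cost of not knowing them. We keep the noise model and the distribution matching loss of DeDD, fix the number of classes, and bound the noise away from total corruption. We assume a known partition of the inputs into $N$ cells of mass $O(1/N)$, with a constant mass of single-class cells for each class. Prior knowledge is any family of candidate graphs whose edges join classes that share no cell.

For every such family, we find the minimax loss up to constants, for all $n$ and all large $N$. Only three rates occur. They vanish once $n\gg N^{1/2}$, $n\gg N^{2/3}$ and $n\ge N^{1-o(1)}$, respectively, and a combinatorial criterion decides among them. In contrast, no one-versus-rest procedure beats the slowest rate as soon as a single pair of classes may overlap. Estimating the noise rates jointly can thus reduce the sample size from $N^{1-o(1)}$ to about $N^{1/2}$, and the large-sample loss by a factor of order $N/\log^3N$, even with balanced classes and symmetric noise.

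## 1 Introduction

Dataset distillation replaces a large training set by a small synthetic one (Wang et al., 2018). Distribution matching (DM) does so by aligning the feature means, or *prototypes*, of each class (Zhao & Bilen, 2023). Label noise biases these prototypes. DeDD (Anonymous, 2027) removes the bias by comparing the examples labeled $c$ with all other examples. It estimates their contamination by mixture proportion estimation (MPE) and inverts a two-by-two system.

The statistical cost of the first step has remained open. With known noise rates, DeDD adds $O(1/n)$ to the DM loss, however complex the input space is. Its analysis of estimated rates bounds the loss in terms of the MPE error, but gives no rate for that error. On a space with $N$ cells, the standard MPE bound gives squared error $O(N\log n/n)$ (Scott, 2015), which is informative only when $n\gg N$.

There are two ways to improve on this. The first is a better MPE routine, and we find the limit of what any routine can achieve. The second is to stop treating the classes separately. The assumption of DeDD, imposed on all classes at once, makes the noise matrix a multiple of the identity plus a rank-one term. Two classes that never occur in the same cell then give an equation linking their noise rates. A one-versus-rest reduction discards these equations.

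In this paper, we determine how much they are worth. Throughout, the number of classes is fixed, the noise is bounded away from total corruption, the cells are known and have mass $O(1/N)$, and each class has a constant mass of cells to itself. Our contributions are as follows:

- *Minimax trichotomy*: For every family of candidate separation graphs, we prove matching upper and lower bounds on the DM loss (Theorem 1). For a known graph, odd cycles and isolated vertices decide the rate. For a graph known only up to relabeling, an expansion condition takes the place of odd cycles (Corollary 1).
- *Limits of class-wise decontamination*: We find the minimax loss among one-versus-rest procedures, which include the DeDD algorithm with any MPE routine (Theorem 2). They can be polynomially suboptimal, even with balanced classes and symmetric noise (Theorem 3).
- *Optimal procedures*: The two fast rates are attained from pairs and triples of examples that share a cell. They permit accurate distillation at sample sizes where, in the worst case, relabeling cannot improve the labels.

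## 2 Preliminaries

In this section, we recall the loss and the noise model, and then define the minimax problem.

### 2.1 Dataset Distillation under Label Noise

Let $(X,Y)$ be an input and its clean label in $[K]=\{1,\dots,K\}$. We view a random encoder $\psi_\vartheta$ as a single map $\Psi(X)=(\vartheta\mapsto\psi_\vartheta(X))$ into the Hilbert space $L^2(P_\vartheta)$, scaled so that $\|\Psi\|\le1$. The DM loss of a synthetic set $\mathcal S$ is

$$\mathcal L(\mathcal S)=\sum_{c=1}^K\|\mu_c-\mu_c^{\mathcal S}\|^2,\qquad \mu_c=\mathbb E[\Psi(X)\mid Y=c],$$

where $\mu_c^{\mathcal S}$ is the average of $\Psi$ over the synthetic examples $\mathcal S^c$ of class $c$.

We observe $n$ i.i.d. copies of $(X,\tilde Y)$, where

$$\Pr(\tilde Y=c\mid X,Y)=q_c+\tau\mathbf 1\{Y=c\},\qquad \tau=1-\sum_cq_c. \tag{1}$$

This is the noise model of DeDD. Indeed, Eq. (1) satisfies the assumption of its Lemma 1. Conversely, that assumption gives $\Pr(\tilde Y=c\mid X)=q_c+\tau_c\Pr(Y=c\mid X)$. Summing over $c$ at inputs that surely belong to class $d$, which exist under Definition 1 below, gives $\tau_d=\tau$. In these parameters, the inversion formula of DeDD reads

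$$\mu_c=\frac{\mathbb E[\Psi(X)(\mathbf 1\{\tilde Y=c\}-q_c)]}{\Pr(\tilde Y=c)-q_c}. \tag{2}$$

### 2.2 Separation Graphs and Minimax Loss

The input space is partitioned into $N$ known cells. Cell $j$ has unknown mass $p_j$, clean label distribution $\eta_j$, and noisy label distribution $\theta_j=q+\tau\eta_j$. It is *pure* of class $c$ if $\eta_{jc}=1$. Two classes are *separated* if no cell gives positive mass to both.

**Definition 1 (Separation Model).** Fix $K\ge2$, $b\ge3$ and $\tau_{\min},\gamma\in(0,1)$. Let $\mathcal G$ be a nonempty family of graphs on $[K]$. The model $\mathcal P(\mathcal G)$ consists of the distributions satisfying Eq. (1) for which:

1. $\tau\ge\tau_{\min}$, and $p_j\le b/N$ for all $j$;
2. the pure cells of each class have total mass at least $\gamma/K$;
3. for some $G\in\mathcal G$, every edge of $G$ is a separated pair.

Condition 2 is a quantitative form of the mutual irreducibility assumed by DeDD. For $\gamma=0.99$, it says that at least 99% of the inputs are unambiguous. Condition 3 is vacuous if $\mathcal G$ contains the empty graph. Nothing is assumed about the inputs within a cell. For example, take inputs with bounded density on a cube. A fine grid separates any two classes at positive distance, and $N$ is exponential in the dimension.

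**Definition 2 (Minimax Loss).** For a given encoder, take the infimum of all $r$ such that some procedure achieves $\mathcal L(\mathcal S)\le r$ with probability at least $0.9$ under every distribution in $\mathcal P(\mathcal G)$. The set $\mathcal S$ may have any finite size. Let $R(\mathcal G)$ be the supremum of this quantity over encoders. Define $R_{\rm cw}(\mathcal G)$ in the same way for *class-wise* procedures, in which $\mathcal S^c$ depends on the data only through $(X_i,\mathbf 1\{\tilde Y_i=c\})_{i\le n}$.

Algorithm 1 of DeDD, including its margin loss, is class-wise for every choice of MPE routine. Its experimental implementation shares a network across the MPE problems, and our class-wise bounds do not cover such sharing.

The constants $C$, $N_0$ and those implicit in $\lesssim$ and $\asymp$ depend only on $K,b,\tau_{\min},\gamma$. All results hold for $N\ge N_0$ and $n\ge1$. The three rates are

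$$r_2=\min\Big\{1,\frac1n+\frac N{n^2}\Big\},\qquad r_3=\min\Big\{1,\frac1n+\frac{N^2}{n^3}\Big\},$$

$$r_\infty=\begin{cases}\left(\dfrac{\log(eN\log N/n)}{\log N}\right)^4,&n\le N\log N,\\[3mm] \dfrac{N}{n\log^3N},&n>N\log N.\end{cases}$$

## 3 Methodology

In this section, we first turn separation into moment identities. We then construct the estimators, state their optimality, and discuss their implementation.

### 3.1 Moments of Colliding Examples

Fix $k\in\{2,3\}$, and let $\langle\cdot\rangle$ denote the average over cells with weights $\omega_j\propto p_j^k$. Given that $k$ examples fall in the same cell, their noisy labels have law $\langle\theta^{\otimes k}\rangle$. We estimate this law by the label frequencies among all ordered $k$-tuples of distinct examples that share a cell.

**Lemma 1 (Collision Moments).** *With probability at least $0.95$, these frequencies and their marginals estimate all $\langle\cdot\rangle$-moments of $\theta$ of order at most $k$ within $C\sqrt{r_k}$.*

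Let $\Sigma$ be the covariance of $\theta$ under $\langle\cdot\rangle$. Set $a=\langle\theta\rangle-q$, $\omega_0=(\gamma/K)^kb^{1-k}$ and $a_0=\tau_{\min}\omega_0$.

**Lemma 2 (Separation Identities).**

*(a) We have $a\in[a_0,1]^K$ and $\Sigma_{cd}+a_ca_d\ge0$, with equality if $c$ and $d$ are separated.*

*(b) For all $c,d\in[K]$ and $u\in[0,1]$,*

$$\frac{\langle\theta_c(\theta_d-u)^2\rangle}{\langle(\theta_d-u)^2\rangle}\ge q_c, \tag{3}$$

*and the denominator is at least $\tau_{\min}^2\omega_0/2$. Equality holds in Eq. (3) if $c,d$ are separated and $u=q_d$. It also holds if all pairs are separated, $d=c$ and $u=q_c+\tau$.*

Both lemmas are proved in Appendix A.1.

### 3.2 Joint Decontamination

We use three estimators of $q$, each clipped to $[0,1]^K$ and set to zero when undefined. Hats denote empirical quantities.

**Pair Estimator.** Take $k=2$, and let $\zeta=C\sqrt{r_2}$ bound the errors in $\widehat{\langle\theta\rangle}$ and $\hat\Sigma$ on the event of Lemma 1. Find $G'\in\mathcal G$ and $\hat a\in[a_0,1]^K$ such that

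$$\hat\Sigma_{cd}+\hat a_c\hat a_d\ge-\zeta\ \text{ for all }c\ne d,\qquad \hat\Sigma_{cd}+\hat a_c\hat a_d\le\zeta\ \text{ on the edges of }G'. \tag{4}$$

Return $\hat q=\widehat{\langle\theta\rangle}-\hat a$.

**Triple Estimator.** Take $k=3$, and let $\hat q_c$ be the minimum over $d$ and $u$ of the empirical ratio in Eq. (3).

**Endpoint Estimator.** Estimate $q_c=\min_j\theta_{jc}$ by inverting a family of Chebyshev polynomial tests, as specified in Appendix A.3.

Eq. (4) can be ambiguous, because multiplying each $a_c$ by $e^{z_c}$ may make another graph fit. The following definition describes when this happens.

**Definition 3 (Swap).** A *swap* of $\mathcal G$ is a nonzero $z\in\mathbb R^K$ for which there are $G,G'\in\mathcal G$, possibly equal, with $z_c+z_d\ge0$ on every edge of $G$ and $z_c+z_d\le0$ on every edge of $G'$.

An isolated vertex $c$ in any graph of $\mathcal G$ gives the swap $z=e_c$, the $c$-th unit vector.

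**Proposition 1 (Recovery of the Noise Rates).** *With probability at least $0.95$, we have $\|\hat q-q\|^2\lesssim r$ in each of the following cases:*

*(a) the pair estimator and $r=r_2$, if $\mathcal G$ has no swap;*

*(b) the triple estimator and $r=r_3$, if no graph in $\mathcal G$ has an isolated vertex;*

*(c) the endpoint estimator and $r=r_\infty$, for every $\mathcal G$.*

*The endpoint estimator is class-wise. If all pairs are separated, part (b) also holds for the class-wise variant that uses only $d=c$.*

**Optimization Objective.** Compute $\hat\mu_c$ from Eq. (2) with $\hat q_c$ and empirical averages, raising the denominator to $\tau_{\min}\gamma/K$ if it is smaller. Let $\hat{\mathcal S}^c$ minimize $\|\hat\mu_c-\mu_c^{\mathcal S}\|^2$, up to $1/n$, over sets of $m$ inputs. Let $\mathcal L_m^*$ be the infimum of $\mathcal L$ over sets with $m$ inputs per class, with repetitions allowed.

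**Proposition 2 (Distillation at Any Budget).** *In each case of Proposition 1, with probability at least $0.9$,*

$$\mathcal L(\hat{\mathcal S})\le2\mathcal L_m^*+Cr\le 2K/m+Cr.$$

The proofs are given in Appendices A.2–A.4.

### 3.3 Theoretical Analysis

Theorem 1 shows that one of the three estimators is always optimal.

**Theorem 1 (Minimax Trichotomy).** *In the model of Definition 1,*

$$R(\mathcal G)\asymp\begin{cases}r_2,&\text{if }\mathcal G\text{ has no swap},\\ r_3,&\text{if }\mathcal G\text{ has a swap but none of its graphs has an isolated vertex},\\ r_\infty,&\text{if some graph in }\mathcal G\text{ has an isolated vertex}.\end{cases}$$

Call a graph *expanding* if every nonempty independent set $I$ has more than $|I|$ neighbors.

**Corollary 1 (Graph Criteria).**

*(a) For a single graph $G$, the first case of Theorem 1 holds if and only if every component of $G$ contains an odd cycle.*

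*(b) If $\mathcal G$ is closed under relabeling the classes, the first case holds if and only if every graph in $\mathcal G$ is expanding. In particular, it holds when each class is separated from more than $K/2$ classes, even if we do not know which ones.*

**Remark 1.** Distillation can succeed before label cleaning can begin. Give $N$ cells of equal mass independent uniform classes, and apply symmetric noise. An example is alone in its cell with probability at least $1-n/N$. In that case, its most probable class given all the data is its observed label. Hence no relabeling raises the expected label accuracy by more than $n/N$. Yet for $K\ge3$ and $\sqrt N\ll n\ll N$, the loss $r_2$ tends to zero.

Theorem 2 shows that class-wise procedures gain nothing in rate from separation unless it is complete.

**Theorem 2 (Limits of Class-Wise Decontamination).** *In the model of Definition 1, $R_{\rm cw}(\mathcal G)\asymp r_3$ if $\mathcal G$ contains only the complete graph, and $R_{\rm cw}(\mathcal G)\asymp r_\infty$ otherwise.*

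The main simulated benchmarks of DeDD use balanced classes and symmetric noise. The gap persists under both restrictions.

**Theorem 3 (Balanced Classes and Symmetric Noise).** *Let $K\ge3$, and let $G$ be the clique on $\{2,\dots,K\}$ with vertex 1 isolated. Restrict $\mathcal P(\{G\})$ to distributions with $\Pr(Y=c)=1/K$ for all $c$ and $q_1=\dots=q_K$. In this submodel, $R\lesssim r_2$, whereas $R_{\rm cw}\asymp r_\infty$.*

**Remark 2.** Suppose that $R\lesssim r_2$ and $R_{\rm cw}\asymp r_\infty$. At $n=N^\alpha$ with fixed $\alpha\in(1/2,1)$, the joint loss is $O(N^{1-2\alpha})$, while the class-wise loss stays of order $(1-\alpha)^4$. For $n\ge N\log N$, the joint loss is $O(1/n)$, as if the noise were known, and the class-wise loss is larger by a factor of order $N/\log^3N$.

**Remark 3.** All lower bounds use one scalar encoder $\psi\in\{\pm1\}$ and bound the single error $|\mu_1-\mu_1^{\mathcal S}|$. With balanced real and synthetic classes, the ridge probe in Theorem 2 of DeDD has weights $\mu_c/(K(1+\lambda_0))$, where $\lambda_0$ is the ridge parameter. Take the loss to be minus the logit of the true class. Theorem 3 then forces a loss deviation $\gtrsim\sqrt{r_\infty}/(1+\lambda_0)$ on class-wise procedures, so the obstruction also applies to $\epsilon$-approximate data summaries.

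The proofs are given in Appendices A.5–A.9.

### 3.4 Practical Implementations

**Solving for the Noise Rates.** For each $G'$, Eq. (4) is a linear feasibility problem in $\log\hat a$. If all graphs in $\mathcal G$ are expanding, no search over graphs is needed. It suffices to minimize $\sum_c\log\hat a_c$ subject to the first group of constraints, which is one linear program (Appendix A.9).

**Approximate Separation.** Suppose that the edges satisfy only $\sum_jp_j\eta_{jc}\eta_{jd}\le\varepsilon$, for a known $\varepsilon$. Since $\omega_j\le bp_j$ for $k=2$, the equalities in Lemma 2(a) hold within $b\varepsilon$. After replacing $\zeta$ by $\zeta+b\varepsilon$, the proof of Proposition 1(a) gives squared error $O(r_2+\varepsilon^2)$.

## 4 Examples

Table 1 applies the theorems to several forms of prior knowledge. The entries are consequences of the proofs, and we report no experiments.

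Table 1: Sample size at which the minimax loss starts to vanish. A superclass is a group of classes that may overlap with each other but not with the remaining classes.

| Prior knowledge | Joint | Class-wise |
|---|---|---|
| None | $N^{1-o(1)}$ | $N^{1-o(1)}$ |
| All pairs separated, $K=2$ | $N^{2/3}$ | $N^{2/3}$ |
| All pairs separated, $K\ge3$ | $N^{1/2}$ | $N^{2/3}$ |
| One known pair may overlap, $K\ge4$ | $N^{1/2}$ | $N^{1-o(1)}$ |
| One unknown pair may overlap, $K=4$ | $N^{2/3}$ | $N^{1-o(1)}$ |
| One unknown pair may overlap, $K\ge5$ | $N^{1/2}$ | $N^{1-o(1)}$ |
| Two known superclasses, $K\ge3$ | $N^{2/3}$ | $N^{1-o(1)}$ |
| Three known superclasses, $K\ge4$ | $N^{1/2}$ | $N^{1-o(1)}$ |

## 5 Conclusion

We determined the minimax DM loss under unknown class-wise label noise in the model of Definition 1, for both general and one-versus-rest procedures. Without information on separation, the class-wise design of DeDD is rate-optimal once it has an optimal MPE routine. With such information, joint estimation can need almost quadratically fewer examples. The sharp dependence on $K$ and $\tau_{\min}$ remains open, as do the rates for learned partitions and for cells of unrestricted mass.

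## A Proofs

All estimated quantities are bounded. In the upper bounds, we may therefore assume that the rate is below any fixed positive constant.

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix labels $c_1,\dots,c_k$. Let $U$ be $N^{k-1}$ times the fraction of ordered $k$-tuples of distinct examples that share a cell and carry these labels. Then

$$\mathbb EU=N^{k-1}\sum_jp_j^k\,\theta_{jc_1}\cdots\theta_{jc_k}.$$

Disjoint tuples are independent. For $h\ge1$, there are $O(n^{2k-h})$ pairs of tuples with exactly $h$ common indices. Both tuples of such a pair collide with probability $\sum_jp_j^{2k-h}\le(b/N)^{2k-h-1}$. Hence

$$\operatorname{Var}U\lesssim\sum_{h=1}^k\frac{N^{h-1}}{n^h}\lesssim r_k.$$

The sum of $\mathbb EU$ over all label tuples is $N^{k-1}\sum_jp_j^k\in[1,b^{k-1}]$. Chebyshev's inequality and normalization give the claim. □

*Proof of Lemma 2.* By convexity, the pure cells of a class satisfy $N^{k-1}\sum p_j^k\ge(\gamma/K)^k$. Their total weight is therefore at least $\omega_0$. Part (a) follows from $a=\tau\langle\eta\rangle$ and $\Sigma_{cd}+a_ca_d=\tau^2\langle\eta_c\eta_d\rangle$.

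For part (b), $\theta_d$ takes each of the values $q_d$ and $q_d+\tau$ with weight at least $\omega_0$. The denominator is thus at least $\tau^2\omega_0/2$. The numerator minus $q_c$ times the denominator is $\tau\langle\eta_c(\theta_d-u)^2\rangle\ge0$. In the two equality cases, this equals $\tau^3\langle\eta_c\eta_d^2\rangle=0$ and $\tau^3\langle\eta_c(1-\eta_c)^2\rangle=0$, respectively. □

### A.2 Proof of Proposition 1(a) and (b)

*Proof.* Work on the event of Lemma 1, and let $G\in\mathcal G$ consist of separated pairs.

**(a)** By Lemma 2(a), the pair $(G,a)$ satisfies Eq. (4). Let $(G',\hat a)$ be any solution. On the edges of $G$, we have $\hat a_c\hat a_d\ge a_ca_d-2\zeta$. On the edges of $G'$, we have $\hat a_c\hat a_d\le2\zeta-\Sigma_{cd}\le a_ca_d+2\zeta$. Put $z_c=\log(\hat a_c/a_c)$. The logarithm is $a_0^{-2}$-Lipschitz on $[a_0^2,1]$, so

$$\Phi(z):=\max\Big\{\max_{cd\in G}(-z_c-z_d),\ \max_{cd\in G'}(z_c+z_d)\Big\}\le\frac{2\zeta}{a_0^2}.$$

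The function $\Phi$ is continuous and positively homogeneous. It is positive on the unit sphere because there is no swap. There are finitely many pairs of graphs on $[K]$, so $\|z\|\le C\Phi(z)\lesssim\zeta$. This gives $\|\hat q-q\|\lesssim\zeta$.

**(b)** Every class has a separated partner, so the minimum of the ratio in Eq. (3) is $q_c$. The numerator and denominator are estimated within $C\sqrt{r_3}$, uniformly in $d$ and $u$, and the denominator is bounded below. The empirical minimum is thus within $C\sqrt{r_3}$ of $q_c$. If all pairs are separated, the minimum is also attained at $d=c$, where the empirical ratio uses only the indicators $\mathbf 1\{\tilde Y_i=c\}$ and the inputs. □

### A.3 Proof of Proposition 1(c)

*Proof.* Here and in Appendix A.7, write

$$\lambda=n/N,\qquad L=\log N,\qquad \ell=1+\log\max(1,L/\lambda),$$

so that $r_\infty=(\ell/L)^4\min(1,L/\lambda)$. Set

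$$J=\Big\lfloor\frac L{20\ell}\Big\rfloor,\qquad s=\sqrt{\max(1,\lambda/L)},\qquad\beta=\frac\gamma{2Kb},\qquad\delta=\frac3{\beta^2J^2s}.$$

We may assume that $J\ge1$ and $2\delta\le\tau_{\min}$, since otherwise $r_\infty\gtrsim1$. Then $\delta^2\asymp r_\infty$ and $n\ge N^{0.95}$.

**Step 1 (Unbiased statistics).** Fix $c$, and abbreviate $\theta_{jc}$ and $q_c$ to $\theta_j$ and $q$. Use the first $n'\sim\mathrm{Poi}(n/2)$ examples. We charge the event $n'>n$, of probability at most $2/n$, to the failure probability.

Let $w_j=Np_j/b\le1$ and $\Lambda=b\lambda/2\ge\lambda$. In cell $j$, let $A_j$ and $B_j$ count the labels equal and unequal to $c$. These are independent Poisson variables with means $\Lambda w_j\theta_j$ and $\Lambda w_j(1-\theta_j)$. For $u\in[0,1]$, define

$$x_j=w_j(\theta_j-u),\qquad E_\alpha=\Big(1-\frac{\alpha(1-u)}\Lambda\Big)^{A_j}\Big(1+\frac{\alpha u}\Lambda\Big)^{B_j}.$$

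The Poisson generating function gives

$$\mathbb EE_\alpha=e^{-\alpha x_j},\qquad \mathbb E[E_\alpha E_{\alpha'}]=e^{-(\alpha+\alpha')x_j+\alpha\alpha'\sigma_j^2},$$

where $\sigma_j^2=w_j[\theta_j(1-u)^2+(1-\theta_j)u^2]/\Lambda\le w_j/\lambda$.

Let $g$ be a linear combination of functions $x^he^{-\alpha x}$. Define $\hat g_j(u)$ by replacing each of them with $(-\partial_\alpha)^hE_\alpha$. Expanding $e^{\alpha\alpha'\sigma_j^2}$ gives $\mathbb E\hat g_j=g(x_j)$ and

$$\operatorname{Var}\hat g_j=\sum_{h\ge1}\frac{\sigma_j^{2h}g^{(h)}(x_j)^2}{h!}\le w_jV(x_j),\qquad V(x):=\sum_{h\ge1}\frac{g^{(h)}(x)^2}{h!\,\lambda^h}.$$

**Step 2 (The test function).** Let $T_J$ be the Chebyshev polynomial of degree $J$, and take

$$g(x)=\begin{cases}T_J(1-x)^2,&\lambda\le L,\\ e^{-sx}\,T_J(e^{-sx})^2,&\lambda>L.\end{cases}$$

The composition with an exponential follows Carpentier et al. (2021). In both cases $g\ge0$, and $g\le1$ on $[0,1]$. Since $T_J(1+y)\ge1+J^2y$ for $y\ge0$, we also have $g(x)\ge J^2s|x|$ for $x<0$. We claim that

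$$V(x)\le C\sqrt N\,e^{-2s\max(x,0)}\qquad\text{for }-2\delta\le x\le1. \tag{5}$$

Suppose that $\lambda\le L$, so $s=1$. The Chebyshev recurrence gives $|T_J(y)|\le7^J$ for complex $|y|\le3$. Cauchy's estimate on a unit circle then gives $|g^{(h)}(x)|\le h!\,49^J$. The degree of $g$ is $2J\le L$, so

$$V(x)\le49^{2J}\cdot2J\cdot(L/\lambda)^{2J}\le e^{10J\ell}\le\sqrt N.$$

Suppose instead that $\lambda>L$. Then $g$ is a combination of functions $e^{-\alpha x}$ with $s\le\alpha\le3Js$. By the recurrence, its coefficients have absolute sum at most $9^J$. Hence

$$V(x)\le81^Je^{9J^2s^2/\lambda}\max_\alpha e^{-2\alpha x}\le N^{1/4}\max_\alpha e^{-2\alpha x}.$$

The maximum is at most $e^{-2sx}$ for $x\ge0$, and at most $e^{12Js\delta}\le e^{36/\beta^2}$ for $-2\delta\le x<0$. This proves Eq. (5).

**Step 3 (Inverting the tests).** Put $F(u)=N^{-1}\sum_j\hat g_j(u)$. The endpoint estimator is the smallest $u\in\{0,\delta,2\delta,\dots\}\cap[0,1]$ with $F(u)\ge2$.

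For $u\le q$, we have $x_j\ge w_j(q-u)\ge0$, and hence $\mathbb EF(u)\le1$. Summing over these grid points gives

$$\sum_{u\le q}w_je^{-2sw_j(q-u)}\le1+\frac1{2s\delta}\le1+J^2.$$

By Chebyshev's inequality and Eq. (5), the probability that any of them has $F(u)\ge2$ is $O(J^2/\sqrt N)$.

Since $q\le1-\tau_{\min}$, there is a grid point $u^*\in[q+\delta,q+2\delta)$. Fix a class other than $c$. Its pure cells with $w_j\ge\beta$ have mass at least $\gamma/(2K)$, so there are at least $\beta N$ of them. At $u^*$, each has $x_j\le-\beta\delta$. Therefore $\mathbb EF(u^*)\ge\beta^2J^2s\delta=3$. All cells have $x_j\ge-2\delta$, so $\operatorname{Var}F(u^*)\lesssim N^{-1/2}$.

It follows that $q<\hat q<q+2\delta$ with probability $1-O(L^2/\sqrt N)$. A union bound over the classes completes the proof. □

### A.4 Proof of Proposition 2

*Proof.* By Chebyshev's inequality, all empirical averages entering Eq. (2) have error $O(n^{-1/2})$ with probability at least $0.95$. The true denominators are at least $\tau_{\min}\gamma/K$, and each of the three rates is $\gtrsim1/n$. Thus $\|\hat\mu-\mu\|^2\lesssim r$ with probability at least $0.9$, where the $K$ prototypes are stacked into one vector. Approximate optimality and the triangle inequality give

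$$\sqrt{\mathcal L(\hat{\mathcal S})}\le\sqrt{\mathcal L_m^*}+2\|\hat\mu-\mu\|+\sqrt{K/n}.$$

Finally, $m$ independent clean examples per class have expected loss at most $K/m$, so $\mathcal L_m^*\le K/m$. □

### A.5 Reduction to Testing

By giving zero mass to fewer than $2K(K-1)$ cells, we may assume that $2K(K-1)$ divides $N$. All our constructions have cell masses at most $2.5/N$, so this is compatible with $b\ge3$ for large $N$. We put the mass of each cell on a single input. The encoder $\psi$ equals $1$ on the first half of the cells and $-1$ on the second half.

**Lemma 3 (Parametric Bound).** *Every model in Theorems 1–3 has $R\gtrsim1/n$.*

*Proof.* Use symmetric noise and pure cells, with the classes equally represented in each half. Compare the cell masses $1/N$ and $(1+\delta\psi)/N$, where $\delta=1/(4\sqrt n)$. The values of $\mu_1$ are $0$ and $\delta$. The $\chi^2$ divergence between the two samples is $(1+\delta^2)^n-1<0.07$. No test can then have both error probabilities at most $0.1$, so $R\ge\delta^2/4$. □

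An *array* $\xi=(\xi_j)_{j\le N}$ with $\xi_j\in\mathbb R_+^K$ defines a clean distribution by $\Pr(\text{cell }j,\,Y=c)\propto\xi_{jc}$. Write $|\xi_j|$ for the sum of the coordinates. Under the noise vector $q$, the *observed intensity* of cell $j$ is

$$v_j=\tau\xi_j+|\xi_j|\,q. \tag{6}$$

Fix a constant $g_0>0$. Call $(\xi,q)$ *good* if $\sum_j|\xi_j|\ge0.8N$, if $\mu_1-\mathbb E\psi\ge g_0$, and if its distribution lies in the model.

**Lemma 4 (Two Priors).** *For $i=0,1$, let $q^i$ be fixed, and let $\xi^i$ be a random array such that $(\xi^i,q^i)$ is good with probability at least $0.95$. Put $t=30n/N$. Let $Q^i$ be the law of counts that, given $\xi^i$, are independent Poisson variables with means $tv_{jc}$. If $\mathrm{TV}(Q^0,Q^1)\le1/4$, then*

$$R\gtrsim(q_1^0-q_1^1)^2+1/n.$$

*For $R_{\rm cw}$, membership in the model may be weakened to having the same law of $(X,\mathbf 1\{Y=1\},\mathbf 1\{\tilde Y=1\})$ as some member.*

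*Proof.* Eq. (2) gives

$$q_1=\Pr(\tilde Y=1)-\frac{\operatorname{Cov}(\psi(X),\mathbf 1\{\tilde Y=1\})}{\mu_1-\mathbb E\psi}.$$

Take a procedure with loss at most $r$. Substitute $\mu_1^{\mathcal S}$ and empirical averages into this formula, raising the denominator to $g_0$ if necessary. On a good instance, the result is within $C(\sqrt r+n^{-1/2})$ of $q_1$ with probability at least $0.85$.

On a good instance, the Poisson total has mean at least $24n$, so it is at least $n$ with probability at least $0.95$. Ordering the counted observations at random then produces $n$ i.i.d. examples. If $2C(\sqrt r+n^{-1/2})<|q_1^0-q_1^1|$, we obtain a test whose error probabilities sum to at most $1/2$. This contradicts the bound on total variation. Hence $r+1/n\gtrsim(q_1^0-q_1^1)^2$, and Lemma 3 completes the bound.

For a class-wise procedure, the stated joint law determines both $\mu_1$ and the law of $\mathcal S^1$, so the same argument applies. □

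We also use a standard Poisson identity. Let $f_v$ be the product Poisson mass function with mean vector $tv$, and fix $\bar v>0$. Then

$$\sum\frac{f_vf_{v'}}{f_{\bar v}}=\exp\Big(t\sum_c\frac{(v_c-\bar v_c)(v'_c-\bar v_c)}{\bar v_c}\Big).$$

For mixtures $f^i=\mathbb E^if_v$ over bounded $v$, expanding the exponential gives

$$\sum\frac{(f^0-f^1)^2}{f_{\bar v}}=\sum_{h\ge1}\frac{t^h}{h!}\big\|\mathbb E^0\tilde v^{\otimes h}-\mathbb E^1\tilde v^{\otimes h}\big\|^2,\qquad \tilde v_c=\frac{v_c-\bar v_c}{\sqrt{\bar v_c}}. \tag{7}$$

### A.6 Lower Bounds from Matching One or Two Moments

**Proposition 3 (Polynomial Lower Bounds).** *For every $\mathcal G$, we have $R(\mathcal G)\gtrsim r_2$ and $R_{\rm cw}(\mathcal G)\gtrsim r_3$. If $\mathcal G$ has a swap, then $R(\mathcal G)\gtrsim r_3$.*

*Proof.* By Lemma 3, we may assume that $n\le N$. For the rate $r_k$, we construct observed intensities whose moments agree below order $k$. If $k=2$, take $z=e_1$. If $k=3$, take a swap $z$ for $(G,G')$, and rescale and relabel so that $|z_1|=\|z\|_\infty=1$. Let $\pi$ be uniform on $[K]$. We first fix a small constant $\kappa\le1/4$, and then take $\delta$ below a sufficiently small constant.

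**Step 1 (Matching the label moments).** Put $\tau^0=(1+\tau_{\min})/2$ and

$$a^0=\tau^0\pi,\qquad a_c^1=a_c^0e^{\delta z_c},\qquad \tau^1=|a^1|,\qquad q^i=\pi-a^i.$$

These are valid noise parameters, and $|q_1^0-q_1^1|\asymp\delta$.

If $k=2$, set $Z^0=Z^1=0$. If $k=3$, define, for $c\ne d$,

$$D_{cd}=a_c^1a_d^1-a_c^0a_d^0,\qquad Z_{cd}^0=\max(-D_{cd},0),\qquad Z_{cd}^1=\max(D_{cd},0).$$

Let $\nu^i$ give mass $4Z_{cd}^i/(\tau^i)^2$ to the midpoint $(e_c+e_d)/2$ for each unordered pair. Let it give each vertex $e_c$ the mass

$$\frac{a_c^i}{\tau^i}-\sum_{d\ne c}\frac{2Z_{cd}^i}{(\tau^i)^2}=\pi_c+O(\delta).$$

Then $\nu^i$ is a probability measure with mean $a^i/\tau^i$. For $\xi\sim\nu^i$, the observed intensity $v=q^i+\tau^i\xi$ has mean $\pi$ under both hypotheses.

The off-diagonal covariances of $v$ are $Z_{cd}^i-a_c^ia_d^i$. For $k=3$, these agree because $Z^1-Z^0=D$. The diagonal entries then agree too, since $|v|=1$ makes each row of the covariance sum to zero.

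By Definition 3, $Z^0$ vanishes on the edges of $G$, and $Z^1$ vanishes on the edges of $G'$. For $k=2$, all cells are pure. In both cases, each hypothesis satisfies condition 3 of Definition 1.

**Step 2 (Making the encoder informative).** We now correlate the class with the half of the input space, without changing the second moments. Let $\varphi^0=\kappa(\pi+\pi_1e_1)$. Let $\varphi^1$ be the vector whose image under Eq. (6) with noise $q^1$ equals the image of $\varphi^0$ with noise $q^0$. The linear map in Eq. (6) has a bounded inverse, so $\varphi^1=\varphi^0+O(\delta)$. In particular, $0<\varphi_c^i<\nu^i(\{e_c\})$.

Draw all cells independently. In the first half, use $\nu^i$. In the second half, modify $\nu^i$ as follows for each $c$: remove mass $\varphi_c^i$ from $e_c$, and place one quarter of it at $2e_c$ and three quarters at $0$.

This change preserves $\mathbb E\xi\xi^\top$ and lowers $\mathbb E\xi$ by $\varphi^i/2$. By the choice of $\varphi^1$, the moments of $v$ below order $k$ still agree between the hypotheses in every cell.

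**Step 3 (Goodness).** Averages over cells are within $o(1)$ of their expectations with probability $1-o(1)$, uniformly in $\delta$. The total intensity is $N(1-|\varphi^i|/4+o(1))\ge0.8N$, and each cell has intensity at most $2$. The pure cells of class $c$ have mass at least $\pi_c-O(\kappa+\delta)-o(1)\ge\gamma\pi_c$.

Let $H(y)=y/(2-y)$, so that $H'\ge1/2$ on $[0,1]$. Up to $O(\delta)+o(1)$,

$$\mu_1-\mathbb E\psi=H(\kappa)-H\big(\kappa(1+\pi_1)/2\big)\ge\kappa/8,$$

because $\pi_1\le1/2$. Both priors are therefore good with probability $1-o(1)$, for $g_0=\kappa/16$.

**Step 4 (Indistinguishability).** Apply Eq. (7) to one cell, with $\bar v=q^0$ and $t\le30$. The terms with $h<k$ vanish. The two laws of $v$ have boundedly many atoms, whose locations and weights differ by $O(\delta)$. The norm in the $h$-th term is thus at most $C^h\delta$, and the sum is $O(t^k\delta^2)$.

Under hypothesis 0, with probability at least $1/2$ we have $v\ge\bar v$ and $|v|\le2$. Hence $f^0\ge\frac12e^{-2t}f_{\bar v}$, and $\chi^2(f^1\|f^0)\lesssim t^k\delta^2$. By independence,

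$$1+\chi^2(Q^1\|Q^0)\le\exp(CNt^k\delta^2).$$

Take $\delta^2$ to be a small constant times $\min(1,N^{k-1}/n^k)$. Lemma 4 gives $R\gtrsim r_k$.

**Step 5 (Class-wise procedures).** Steps 1–4 use only that $\pi$ is a fixed positive probability vector with $\pi_1\le1/2$. Run them with two classes, $k=3$, $\pi=(1/K,1-1/K)$ and $z=(1,-1)$. Then $D_{12}=0$, so every cell of positive mass is pure.

Split the cells of the second class into $K-1$ classes whose masses agree within $O(1/N)$, and split $q_2^i$ evenly among them. With probability $1-o(1)$, the result lies in every $\mathcal P(\mathcal G)$. The law of $(X,\mathbf 1\{Y=1\},\mathbf 1\{\tilde Y=1\})$ is unchanged, so Lemma 4 gives $R_{\rm cw}\gtrsim r_3$. □

### A.7 Lower Bounds from Matching Many Moments

**Proposition 4 (Nearly Linear Lower Bounds).**

*(a) If some graph in $\mathcal G$ has an isolated vertex, then $R(\mathcal G)\gtrsim r_\infty$.*

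*(b) If some graph in $\mathcal G$ is not complete, then $R_{\rm cw}(\mathcal G)\gtrsim r_\infty$.*

*(c) In the submodel of Theorem 3, $R_{\rm cw}\gtrsim r_\infty$.*

*Proof.* Fix a small constant $\kappa\le1/2$. For an integer $J\ge1$ and $W\in(0,1]$, both chosen below, put $\delta=\kappa W/(2J^2)$.

**Step 1 (Two laws with different endpoints).** Let $P$ be a polynomial of degree at most $J$. Let $M$ and $M'$ be its sup norms on $[0,W]$ and $[\delta,W]$. Markov's inequality for polynomials states that $|P'|\le2J^2M/W$ on $[0,W]$. It follows that $M\le M'+\kappa M$, and therefore

$$|P(0)-P(\delta)|\le\kappa M\le2\kappa M'.$$

By the Hahn–Banach and Riesz theorems, some signed measure $\sigma$ on $[\delta,W]$ of total variation at most $2\kappa$ satisfies $\int P\,d\sigma=P(0)-P(\delta)$ for all such $P$. Taking $P=1$ shows that its positive and negative parts $\sigma_\pm$ have equal mass, at most $\kappa$.

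Let $\nu^0$ be the normalization of $\sigma_-$ plus a unit atom at $0$. Let $\nu^1$ be the normalization of $\sigma_+$ plus a unit atom at $\delta$. Their first $J$ moments agree. The law $\nu^i$ is supported on $[i\delta,W]$ and gives mass at least $1-\kappa$ to $i\delta$.

**Step 2 (The arrays).** Group the cells into blocks of size $K(K-1)$. Each block has $K-1$ cells of each *type* $d\in[K]$, and all cells of type 1 lie in the first half. Draw one $w\sim\nu^i$ independently for each block.

Let $\rho$ be either $e_1$ or the uniform probability vector. Let $\tau^0=(1+\tau_{\min})/2$, and let $q^0$ have equal coordinates. For a cell of type $d$, set

$$\xi^0=e_d+w\rho,\qquad \xi^1=(1+\delta)e_d+(w-\delta)\rho.$$

Under hypothesis 1, use the noise parameters

$$\tau^1=\frac{\tau^0}{1+\delta},\qquad q^1=q^0+\delta\tau^1\rho.$$

Then $\tau^1\ge\tau_{\min}$ for small $\kappa$, and $|q_1^0-q_1^1|\asymp\delta$. Under both hypotheses, Eq. (6) gives the same function of $w$:

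$$v=(q^0+\tau^0e_d)+w\,(q^0+\tau^0\rho). \tag{8}$$

With probability $1-o(1)$, at least a fraction $1-2\kappa$ of the blocks have $w=i\delta$, and all their cells are pure. On this event, the total intensity lies in $[N,(1+3\kappa)N]$, and each class has pure intensity at least $(1-2\kappa)N/K$. Moreover, $\mu_1\ge1-4K\kappa$ and $|\mathbb E\psi|\le3\kappa$. Every cell has intensity at most $2$. For small $\kappa$, all requirements of goodness hold, except possibly separation.

**Step 3 (Separation).** For part (a), name the isolated vertex 1 and take $\rho=e_1$. Only pairs containing class 1 overlap, as required.

For parts (b) and (c), we may move intensity among classes $2,\dots,K$ within a cell. By Eq. (1), this preserves the law of $(X,\mathbf 1\{Y=1\},\mathbf 1\{\tilde Y=1\})$.

For part (b), name a missing edge $\{1,2\}$ and take $\rho=e_1$. In each impure cell, move all intensity outside class 1 to class 2. Then only the pair $\{1,2\}$ overlaps.

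For part (c), take $\rho$ uniform. Both noise vectors are symmetric, and every array has exactly balanced classes. In a cell of type $d\ne1$, move all intensity outside class 1 to class $d$. In the $K-1$ cells of type 1 in a block, move it to classes $2,\dots,K$, respectively. These classes are now pairwise separated and have equal totals. The total of class 1 is unchanged, so exact balance is preserved.

None of these moves alters a pure cell.

**Step 4 (Indistinguishability).** Apply Eq. (7) to a whole block, with $\bar v$ given by Eq. (8) at $w=0$. Then $\tilde v$ is $w$ times a fixed vector, whose squared norm $A$ satisfies $1\le A\le C$. Choose

$$J=\lceil6L/\ell\rceil,\qquad W^2=\frac{\min(1,L/\lambda)}{30e^2A}.$$

Since $t=30\lambda$ and $\min(\lambda,L)=Le^{1-\ell}$,

$$\frac{eAtW^2}J=\frac{\min(\lambda,L)}{eJ}\le\frac{\ell e^{-\ell}}6\le\frac{e^{-\ell/2}}6.$$

The first $J$ terms of Eq. (7) vanish. The remaining sum is at most

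$$\sum_{h>J}\frac{(AtW^2)^h}{h!}\le\sum_{h>J}\Big(\frac{e^{-\ell/2}}6\Big)^h\le e^{-J\ell/2}\le N^{-3}.$$

By Cauchy–Schwarz and subadditivity over blocks, $\mathrm{TV}(Q^0,Q^1)\le N^{-1/2}$. Finally, $\ell\le3L$ gives $J\asymp L/\ell$, so $\delta^2\asymp r_\infty$. Lemma 4 proves all three parts. □

### A.8 Proofs of Theorems 1–3

*Proof.* Propositions 3 and 4 give all the lower bounds. Propositions 1 and 2, with $m=n$, give the upper bounds of Theorems 1 and 2 and the class-wise upper bound of Theorem 3. Here we use that $\hat{\mathcal S}^c$ is class-wise whenever $\hat q_c$ is.

It remains to prove $R\lesssim r_2$ in Theorem 3. Symmetric noise gives $\langle\theta_2\rangle-\langle\theta_3\rangle=a_2-a_3$, and separation gives $\Sigma_{23}=-a_2a_3$. The common noise rate is therefore

$$q_c=\frac{\langle\theta_2\rangle+\langle\theta_3\rangle}2-\sqrt{\frac{(\langle\theta_2\rangle-\langle\theta_3\rangle)^2}4-\Sigma_{23}}.$$

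The radicand equals $(a_2+a_3)^2/4\ge a_0^2$. By Lemma 1, the empirical version has error $O(\sqrt{r_2})$ with probability at least $0.95$. The proof of Proposition 2 now applies. □

### A.9 Proof of Corollary 1

*Proof.* **(a)** A swap of $\{G\}$ satisfies $z_c=-z_d$ on every edge. A nonzero solution exists exactly when some component is bipartite.

**(b)** Let $G$ be expanding, and let $z\ne0$ satisfy $z_c+z_d\ge0$ on its edges. For $0<u\le\|z\|_\infty$, the set $\{c:z_c\le-u\}$ is independent, and its neighbors lie in $\{c:z_c\ge u\}$. At least one of these two sets is nonempty, so the second is strictly larger. Thus

$$\sum_cz_c=\int_0^{\|z\|_\infty}\big(|\{c:z_c\ge u\}|-|\{c:z_c\le-u\}|\big)\,du>0. \tag{9}$$

If $z$ were a swap for two expanding graphs, applying Eq. (9) to $z$ and to $-z$ would give a contradiction.

Conversely, suppose that some $G\in\mathcal G$ has a nonempty independent set $I$ with neighborhood $\Gamma$ and $|\Gamma|\le|I|$. If $\Gamma$ is empty, an isolated vertex gives a swap. Otherwise, choose $I'\subseteq I$ with $|I'|=|\Gamma|$, and let $z=\mathbf 1_\Gamma-\mathbf 1_{I'}$. Then $z_c+z_d\ge0$ on the edges of $G$. A relabeling that exchanges $I'$ with $\Gamma$ turns $z$ into $-z$. It maps $G$ to a graph $G'\in\mathcal G$ on whose edges $z_c+z_d\le0$, so $z$ is a swap.

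If all degrees exceed $K/2$, then $|\Gamma|>K/2>|I|$ for every nonempty independent set $I$. Such a graph is expanding. □

Eq. (9) also justifies the linear program of Section 3.4. On the event of Lemma 1, the true $a$ is feasible, so $z=\log(\hat a/a)$ satisfies $\sum_cz_c\le0$. As in Appendix A.2, $z_c+z_d\ge-C\zeta$ on the edges of the true graph $G$. By Eq. (9), the homogeneous function $\max\{\sum_cz_c,\max_{cd\in G}(-z_c-z_d)\}$ is positive on the unit sphere. Hence $\|z\|\lesssim\zeta$.

## B Related Work

**Decontamination and Mixture Proportions.** The inversion in Eq. (2), and its use as a distillation target, are taken from DeDD (Anonymous, 2027). Rates for MPE are known given an anchor set in a VC class (Scott, 2015), a kernel margin (Ramaswamy et al., 2016), or a classifier with a pure top bin (Garg et al., 2021). Katz-Samuels et al. (2019) treat general multiclass contamination. Unions of cells have VC dimension $N$, which gives the bound $O(N\log n/n)$ quoted in the introduction. In our model, even $r_\infty$ improves on this bound, and it comes with a matching lower bound.

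**Repeated Noisy Labels.** Zhu et al. (2021) identify a general noise matrix from triples of neighboring examples that share a clean label. Liu et al. (2023) show that three noisy labels are necessary and sufficient for a general noise matrix. Our collision moments follow this approach, but our cells may mix classes, and we characterize when pairs suffice under Eq. (1). Two labels also suffice when they are observed in two populations with different class proportions (Hui & Walter, 1980; Hanada & Futami, 2026). Step 2 of Appendix A.6 blocks this route, since the two halves have different class proportions but the same pair moments.

The odd-cycle criterion for recovering a rank-one matrix from entries on a known graph is established in factor analysis (Vicard, 2000) and crowdsourcing (Ma et al., 2020). It is the algebra behind Corollary 1(a). Here the graph may be unknown, its non-edges supply inequalities, and failure of the criterion changes the rate while identifiability persists. Expanding graphs are known in matching theory as 2-bicritical graphs (Pulleyblank, 1979). Eq. (3) is a degree-two instance of the moment bounds of Lasserre (2011).

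**Estimation from Sublinear Samples.** The threshold $N^{1-1/k}$ for $k$-fold collisions is familiar from Rényi entropy estimation (Acharya et al., 2017). Kong & Valiant (2018) show that noise levels in linear models can be estimated before a predictor can be learned.

The closest precedent for $r_\infty$ is Carpentier et al. (2021). They estimate the smallest of $N$ Gaussian means at rate $\log^{-3/2}N$ when a constant fraction of the means equal it. Our regime $n>N\log N$ is the counterpart of that result, and we adapt their test inversion and their Hahn–Banach construction of priors. For smaller $n$, we combine these with Poisson polynomial methods as in Wu & Yang (2019). Lee & Kennedy (2026) obtain minimax rates for smooth binomial mixing densities at interior points, whereas $q_c$ is the location of an atom at an endpoint.
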